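\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tridiag}{tridiag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\At}{\tilde{\mathcal{A}}}
\newcommand{\Q}{\mathcal{Q}_{\mathrm{BPT}}}
\newcommand{\Lb}{\mathcal{L}_{\mathrm{BPT}}}
\newcommand{\G}{\mathcal{G}_{\alpha,\beta}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\nn}{\mathbf{n}}

\begin{document}

\title{\bf Exact convergence conditions and GMRES bounds for a two-parameter block preconditioner in liquid crystal director modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill\\
{\bf Abstract.}
This paper studies the block preconditioner with two parameters $\alpha,\beta$ that Makhdomi, Salkuyeh and Ahmadnasab proposed for double saddle point systems. Their convergence condition involves the unknown eigenvectors of the iteration matrix. We prove that the iteration converges if and only if the single matrix $A+(2\alpha+\frac1{2\beta})B^TB-C^TD^{-1}C$ is positive definite. Here $D$ is positive definite, $B$ has full row rank, and the symmetric block $A$ may be singular or indefinite as long as $A+\beta^{-1}B^TB$ is positive definite. We also find the infimum of the spectral radius over these parameters and, for positive semidefinite $A$, derive eigenvalue and GMRES bounds. The results are applied to the off-state and on-state equilibria of a one-dimensional twisted liquid crystal cell, discretized with nodal quadrature, with dielectric parameter $1/2$. On every uniform mesh with at least four cells, the stationary iteration diverges for all parameters when the voltage is slightly above the switching threshold. In contrast, at each fixed noncritical voltage, GMRES with the published parameter estimates and exact inner solves has relative residual $O(0.52^k)$ after $k$ steps, uniformly over all sufficiently fine meshes.

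\medskip
\noindent{\it Keywords}: double saddle point, liquid crystal, preconditioner, inertia, GMRES.\\
{\it AMS Subject Classification}: 65F08, 65F10, 65F50.

\noindent\hrulefill

\section{Introduction}

The molecules of a nematic liquid crystal move freely but tend to point in a common direction. This direction is described by a unit vector field $\nn=(u,v,w)$, the director. In a one-dimensional cell under an applied voltage, the director and the electric potential $U$ form a constrained stationary point of
\begin{equation}\label{energy}
\mathcal{F}[\nn,U]=\frac12\int_0^1\left[\,|\nn_z|^2-\hat\alpha^2(\hat\beta+w^2)U_z^2\,\right]dz,
\end{equation}
where $\hat\alpha>0$ is a scaled voltage and $\hat\beta>0$ is a dielectric parameter~\cite{RG}. The director of a twisted cell stays planar below the critical voltage $\alpha_c=\sqrt3\,\pi/2$ (the off state) and tilts above it (the on state).

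After finite element discretization, each Newton step for the Lagrangian of~\eqref{energy} requires the solution of a double saddle point system
\begin{equation}\label{org}
\At\mathbf{u}\equiv
\begin{pmatrix}A&B^T&C^T\\ B&0&0\\ C&0&-D\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}=\mathbf{d}.
\end{equation}
We assume throughout that $A\in\mathbb{R}^{n\times n}$ is symmetric, $D\in\mathbb{R}^{p\times p}$ is symmetric positive definite (SPD), and $B\in\mathbb{R}^{m\times n}$ has full row rank with $m<n$. No condition is placed on $C\in\mathbb{R}^{p\times n}$. Other sources of such systems are surveyed in~\cite{BG}.

Many solvers are available for~\eqref{org}. Ramage and Gartland~\cite{RG} developed a preconditioned nullspace method. Beik and Benzi~\cite{BB1,BB2} analyzed block diagonal and block triangular preconditioners, and in~\cite{BB3} they considered Uzawa-type iterations. Positive definiteness of $A-C^TD^{-1}C$ already occurs as a hypothesis in their work. Ren et al.~\cite{RCW} proposed a splitting preconditioner, and Zhu et al.~\cite{ZWY} studied
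\[
\mathcal{P}_{\mathrm{TPBT}}=
\begin{pmatrix}A&B^T&C^T\\ B&-\alpha I&0\\ 0&0&-(D+\beta CC^T)\end{pmatrix}.
\]
Augmented Lagrangian preconditioners for the Oseen--Frank model are treated in~\cite{XFW}. Eigenvalue bounds for block diagonal preconditioners, with an SPD leading block, were recently obtained in~\cite{Berg}.

In~\cite{MSA}, Makhdomi, Salkuyeh and Ahmadnasab introduced the block preconditioner with two parameters (BPT). It comes from the splitting $\At=\Q-\Lb$, where
\begin{equation}\label{split}
\Q=\begin{pmatrix}A+\alpha B^TB&B^T&0\\ B&-\beta I&0\\ C&0&-D\end{pmatrix},\qquad
\Lb=\begin{pmatrix}\alpha B^TB&0&-C^T\\ 0&-\beta I&0\\ 0&0&0\end{pmatrix}.
\end{equation}
In their experiments it was faster than $\mathcal{P}_{\mathrm{TPBT}}$ and a later variant of it. Put
\[
K=C^TD^{-1}C,\qquad \gamma=2\alpha+\frac1{2\beta}.
\]
For SPD $A$, Theorem~1 of~\cite{MSA} states that the splitting converges exactly when $x^*(A+\gamma B^TB-K)x>0$ for the normalized first block $x$ of every eigenvector of the iteration matrix. The only eigenvector-free condition deduced there is the sufficient condition that $A-K$ be SPD. It is checked numerically on an off-state example, and unconditional convergence is inferred from this. Theorem~3 of~\cite{MSA} shows that, if $BB^T=I$ and $\alpha/\beta\le\lambda_{\min}^2(A)/4$, then the spectrum of $\Q^{-1}\At$ lies in $(0,\,1+\lambda_{\max}(K)/\lambda_{\min}(A)]$. Neither theorem bounds the rate of convergence.

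In this work, we strengthen both theorems. Assuming only that $A+\beta^{-1}B^TB$ is SPD, we show that the splitting converges if and only if $A+\gamma B^TB-K$ is SPD. This is the case $r=1$ of an exact count of the eigenvalues of modulus at least $r$ (Theorem~\ref{th1}). The count also yields the best achievable convergence factor (Theorem~\ref{th4}). For positive semidefinite $A$, we remove the restriction on $\alpha/\beta$, bound the spectrum away from zero, and estimate the GMRES residuals without using an eigenvector condition number (Theorems~\ref{th2} and~\ref{th3}).

The weaker hypothesis on $A$ is needed in the application. For the twisted cell with nodal quadrature, $A$ is singular at every on-state equilibrium, and unconditional convergence fails there. If $\hat\beta\le\cos^2(\pi h)$, where $h\le1/3$ is the mesh size, then no parameters give convergence just above the switching threshold (Theorem~\ref{th5}). Nevertheless, at the equilibrium of any noncritical voltage and on sufficiently fine meshes, preconditioned GMRES converges with a factor independent of the mesh and of the voltage (Theorem~\ref{th6}). All results assume that $\Q^{-1}$ is applied exactly.

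We write $\rho(X)$, $\Lambda(X)$, $\N(X)$ and $\sigma_{\min}(X)$ for the spectral radius, spectrum, null space and least singular value of $X$. For symmetric matrices, $X\succ Y$ and $X\succeq Y$ mean that $X-Y$ is positive definite and positive semidefinite, respectively, and $\nu(X)$ is the number of \emph{nonpositive} eigenvalues of $X$. Eigenvalues and zeros are counted with algebraic multiplicity. Stacked vectors are written $(x;y;z)$.

Section~\ref{sec2} contains the convergence theorem, and Section~\ref{sec3} the spectral and GMRES bounds. The choice of parameters is discussed in Section~\ref{sec4}. Section~\ref{sec5} treats the liquid crystal problems, and Section~\ref{sec6} closes the paper.

\section{Convergence of the BPT iteration}\label{sec2}

The splitting~\eqref{split} defines the iteration
\begin{equation}\label{iter}
\mathbf{u}^{(k+1)}=\G\mathbf{u}^{(k)}+\Q^{-1}\mathbf{d},\qquad \G=\Q^{-1}\Lb .
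\end{equation}
We say that it converges if it does so for every initial guess, that is, if $\rho(\G)<1$. We call $(\alpha,\beta)$ \emph{admissible} if
\begin{equation}\label{adm}
\alpha\ge0,\qquad\beta>0,\qquad A+\beta^{-1}B^TB\succ0 .
\end{equation}
By Finsler's lemma~\cite{Finsler}, a symmetric matrix $X$ is positive definite on $\N(B)$ if and only if $X+tB^TB\succ0$ for all large $t$. Hence admissible pairs exist exactly when $A$ is positive definite on $\N(B)$. If in addition $A\succeq0$, and in particular if $A$ is SPD, then all $\alpha\ge0$ and $\beta>0$ are admissible.

Let~\eqref{adm} hold and put $M=A+(\alpha+\beta^{-1})B^TB\succ0$. The matrix $\Q$ is nonsingular, because $M$ is the Schur complement of its trailing block $\diag(-\beta I,-D)$. So is $\At$: if $\At(x;y;z)=0$, then $Bx=0$ and $x^T(A+K)x=0$, whence $x$, $y$ and $z$ vanish. Define
\begin{equation}\label{tau}
\tau=\min_{\|Bx\|_2=1}x^TAx>-\frac1\beta,\qquad
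r_0=\sqrt{\frac{\alpha\beta}{1+\alpha\beta+\beta\tau}}<1 .
\end{equation}
The minimum is attained by~\eqref{adm}, and $A\succeq\tau B^TB$. For SPD $A$ we have $\tau=1/\lambda_{\max}(BA^{-1}B^T)$. Finally, let
\begin{equation}\label{P}
P(\lambda)=(\lambda-1)(\lambda A+K)+\Bigl(\alpha(\lambda-1)^2+\frac{\lambda^2}{\beta}\Bigr)B^TB
=\lambda^2M-\lambda P_1+P_0,
\end{equation}
where $P_1=A+2\alpha B^TB-K$ and $P_0=\alpha B^TB-K$. Since $M\succeq(\tau+\alpha+\beta^{-1})B^TB$,
\begin{equation}\label{P0}
P_0\preceq\alpha B^TB\preceq r_0^2M .
\end{equation}

The scalar equation $x^*P(\lambda)x=0$ is the one used in~\cite{MSA}. We work instead with the inertia of $P(\lambda)$. Counting eigenvalues by inertia is a classical idea, found in the Kelvin--Tait--Chetaev theorem and in Sylvester-type laws for nonlinear eigenvalue problems~\cite{KV,NN}. We first prove the version that we need.

\begin{lemma}\label{l1}
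Let $P(\lambda)=\lambda^2M-\lambda P_1+P_0$ have real symmetric coefficients with $M\succ0$ and $P_0\preceq r_0^2M$, where $r_0\ge0$. Then all zeros of $\det P$ of modulus greater than $r_0$ are real. For $r>r_0$, there are exactly $\nu(P(r))$ zeros in $[r,\infty)$ and exactly $\nu(P(-r))$ zeros in $(-\infty,-r]$.
\end{lemma}

\begin{proof}
Set $F(\lambda)=\lambda^{-1}M^{-1/2}P(\lambda)M^{-1/2}$ and $\hat P_0=M^{-1/2}P_0M^{-1/2}\preceq r_0^2I$. For nonzero $\lambda$ and $s$,
\begin{equation}\label{Fdiff}
F(\lambda)-F(s)=(\lambda-s)\Bigl(I-\frac{\hat P_0}{\lambda s}\Bigr).
\end{equation}
Take $s=\bar\lambda$ with $|\lambda|>r_0$. Then $|\im x^*F(\lambda)x|\ge|\im\lambda|(1-r_0^2/|\lambda|^2)$ for every unit vector $x$, so
\begin{equation}\label{Fim}
\sigma_{\min}(F(\lambda))\ge|\im\lambda|\bigl(1-r_0^2/|\lambda|^2\bigr).
\end{equation}
This proves the first assertion.

For real $t\ne0$, let $f_1(t)\le\dots\le f_n(t)$ be the eigenvalues of $F(t)$. By~\eqref{Fdiff} and Weyl's inequalities,
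\begin{equation}\label{slope}
1-\frac{r_0^2}{st}\le\frac{f_j(t)-f_j(s)}{t-s}\le1+\frac{\|\hat P_0\|_2}{st}\qquad(s\ne t,\ st>0).
\end{equation}
Thus each $f_j$ is continuous and strictly increasing on $(r_0,\infty)$ and tends to $+\infty$. It has one zero in $[r,\infty)$ if $f_j(r)\le0$, and none otherwise. If $f_j(t_0)=0$ with $t_0>r_0$, then~\eqref{slope} bounds $f_j(t)/(t-t_0)$ between two positive constants near $t_0$. The order of the zero of $\det F=\prod_jf_j$ at $t_0$ is therefore the number of indices $j$ with $f_j(t_0)=0$. Hence $[r,\infty)$ contains $\nu(F(r))=\nu(P(r))$ zeros. Replacing $P_1$ by $-P_1$ gives the count on $(-\infty,-r]$.
\end{proof}

\begin{theorem}\label{th1}
Let $(\alpha,\beta)$ be admissible.
\begin{enumerate}
\item[(i)] The iteration~\eqref{iter} converges if and only if
\begin{equation}\label{cond}
A+\Bigl(2\alpha+\frac1{2\beta}\Bigr)B^TB\succ C^TD^{-1}C .
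\end{equation}
More precisely, $\G$ has exactly $\nu(A+\gamma B^TB-K)$ eigenvalues of modulus at least one, and they all lie in $(-\infty,-1]$.
\item[(ii)] Every eigenvalue of $\G$ of modulus greater than $r_0$ is real. For $r>r_0$, exactly $\nu(P(-r))$ eigenvalues lie in $(-\infty,-r]$. For $r_0<r\le1$, exactly $\nu(P(r))-(n-m)$ eigenvalues lie in $[r,\infty)$, and consequently
\[
\rho(\G)<r\iff P(-r)\succ0\ \text{ and }\ P(r)\text{ has $m$ positive eigenvalues}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{pencil}
\lambda\Q-\Lb=
\begin{pmatrix}
\lambda A+\alpha(\lambda-1)B^TB&\lambda B^T&C^T\\
\lambda B&\beta(1-\lambda)I&0\\
\lambda C&0&-\lambda D
\end{pmatrix}.
\end{equation}
For $\lambda\ne0,1$, the Schur complement of the trailing $2\times2$ block is $P(\lambda)/(\lambda-1)$. Take determinants and use $\det\Q=(-\beta)^m\det(-D)\det M$. This gives the polynomial identity
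\begin{equation}\label{char}
(\lambda-1)^{n-m}\det M\,\det(\lambda I-\G)=\lambda^p\det P(\lambda).
\end{equation}
Since $\At$ is nonsingular, $1\notin\Lambda(\G)$. Therefore $\det P$ has a zero of order exactly $n-m$ at $1$. Away from $0$ and $1$, its zeros are the eigenvalues of $\G$, with the same multiplicities. Part~(ii) now follows from~\eqref{P0} and Lemma~\ref{l1}.

For~(i), take $r=1$ and observe that
\[
P(1)=\beta^{-1}B^TB,\qquad P(-1)=2\,(A+\gamma B^TB-K).
\]
As $\nu(P(1))=n-m$, there is no eigenvalue in $[1,\infty)$. The number in $(-\infty,-1]$ is $\nu(P(-1))$, which completes the proof.
\end{proof}

\begin{remark}\rm
For SPD $A$, the sufficiency of~\eqref{cond} also follows from~\cite[Theorem~1]{MSA}. Theorem~\ref{th1} adds its necessity, the eigenvalue counts, the characterization of the rate, and the case of singular or indefinite $A$. Condition~\eqref{cond} can be tested by attempting one Cholesky factorization of
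\[
\begin{pmatrix}A+\gamma B^TB&C^T\\ C&D\end{pmatrix}.
\]
Definiteness in~\eqref{adm} cannot be weakened to semidefiniteness. For $A=\diag(-1,1)$, $B=(1,\,0)$, $C=0$ and $\alpha=\beta=1$, we have $M=I$ and~\eqref{cond} holds. Yet the roots of $\lambda^2-\lambda+1$, which have modulus one, are eigenvalues of $\G$.
\end{remark}

\section{Spectral analysis of the preconditioned matrix}\label{sec3}

The eigenvalues of $\Q^{-1}\At$ are the numbers $\mu=1-\lambda$ with $\lambda\in\Lambda(\G)$. Let $r_+$ be the root in $(0,1)$ of
\begin{equation}\label{rplus}
\sigma_{\min}^2(B)=\beta(1-r)\Bigl(\frac{\|A\|_2}{r}+\frac{\|K\|_2}{r^2}\Bigr).
\end{equation}
It exists and is unique, since the right-hand side decreases from $+\infty$ to $0$. When $A\succeq0$, let $\bar\kappa,\eta\ge0$ be constants such that
\begin{equation}\label{coupling}
\sqrt{x^TKx}\le\sqrt{\bar\kappa\,x^TAx}+\sqrt\eta\,\|Bx\|_2\qquad\text{for all }x\in\mathbb{R}^n .
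\end{equation}
Such constants exist by~\eqref{adm}. We put
\begin{equation}\label{r12}
r_1=\max\{r_0,r_+\}<1,\qquad r_2=\bar\kappa+\beta\eta+\sqrt{\beta\eta}.
\end{equation}

\begin{theorem}\label{th2}
Let $(\alpha,\beta)$ be admissible.
\begin{enumerate}
\item[(i)] The nonreal eigenvalues of $\Q^{-1}\At$ lie in
\[
\mathcal{E}=\bigl\{\mu\in\mathbb{C}:\ |\mu-1|^2\le\alpha\beta|\mu|^2,\quad(1+\alpha\beta+\beta\tau)|\mu|^2\le1\bigr\},
\]
and hence satisfy $|\mu-1|\le r_0$. Every nonreal point of $\mathcal{E}$ is an eigenvalue for some system with the same $\alpha$, $\beta$ and $\tau$.
\item[(ii)] If $A\succeq0$ and $\alpha/\beta\le\tau^2/4$, then all eigenvalues are real. If $\alpha/\beta>\tau^2/4$ and $C=0$, then a nonreal eigenvalue exists.
\item[(iii)] Every real eigenvalue satisfies $\mu\ge1-r_1>0$. If $A\succeq0$, it also satisfies $\mu\le1+r_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
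For an eigenvalue $\mu\ne1$, identity~\eqref{char} provides $x\ne0$ with $P(1-\mu)x=0$. Write $a=x^*Ax$, $b=\|Bx\|_2^2$ and $c=x^*Kx$.

(i) If $\mu$ is not real, then the real quadratic $x^*P(\lambda)x$ equals $x^*Mx\,(\lambda-1+\mu)(\lambda-1+\bar\mu)$. Evaluating at $\lambda=1$ and $\lambda=0$ shows that $b>0$ and
\begin{equation}\label{lens}
\frac1{|\mu|^2}=1+\alpha\beta+\beta\,\frac ab,\qquad
\frac{|\mu-1|^2}{|\mu|^2}=\alpha\beta-\beta\,\frac cb .
\end{equation}
Since $a\ge\tau b$ and $c\ge0$, we get $\mu\in\mathcal{E}$.

Conversely, for a nonreal $\mu\in\mathcal{E}$, equations~\eqref{lens} with $b=1$ define $a\ge\tau$ and $c\ge0$. Take $A=\diag(a,\tau,1)$, $B=(I_2\ \ 0)$, $C=(\sqrt c,\,0,\,0)$ and $D=1$. Then $P(\lambda)$ is diagonal. Its first entry, made monic, agrees with $(\lambda-1+\mu)(\lambda-1+\bar\mu)$ at $0$ and $1$. The two polynomials are therefore equal, and $\mu$ is an eigenvalue by~\eqref{char}.

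(ii) A nonreal $\mu\in\mathcal{E}$ satisfies
\[
\sqrt{1+\alpha\beta+\beta\tau}\le|\mu^{-1}|<1+|\mu^{-1}-1|\le1+\sqrt{\alpha\beta}.
\]
Hence $\beta\tau<2\sqrt{\alpha\beta}$, which for $\tau\ge0$ means $\alpha/\beta>\tau^2/4$. For the second assertion, a minimizer $x$ in~\eqref{tau} satisfies $Ax=\tau B^TBx$. If $C=0$, then
\[
\beta P(1-\mu)x=\bigl[(1+\alpha\beta+\beta\tau)\mu^2-(2+\beta\tau)\mu+1\bigr]B^TBx ,
\]
and the discriminant of the bracket is $\beta^2\tau^2-4\alpha\beta$.

(iii) Let $r_1<r<1$. By~\eqref{P} and~\eqref{rplus}, the matrix
\[
P(r)\succeq\beta^{-1}r^2B^TB-(1-r)(rA+K)
\]
is positive definite on the range of $B^T$. Thus $\nu(P(r))\le n-m$, and by Theorem~\ref{th1} no eigenvalue of $\G$ lies in $[r,\infty)$. This gives the lower bound.

Now let $A\succeq0$ and $\mu=1+r$ with $r>0$, and take $x$ real. From $x^TP(-r)x=0$ we obtain
\[
c\ge e:=ra+\frac{r^2}{\beta(1+r)}\,b>0 .
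\]
On the other hand, \eqref{coupling} and the Cauchy--Schwarz inequality give
\[
c\le\Bigl(\frac{\bar\kappa}{r}+\frac{\beta\eta(1+r)}{r^2}\Bigr)e .
\]
Therefore $r^2\le(\bar\kappa+\beta\eta)r+\beta\eta$, which implies $r\le r_2$.
\end{proof}

\begin{remark}\rm
Let $A$ be SPD and $BB^T=I$. Then $\tau\ge\lambda_{\min}(A)$, and~\eqref{coupling} holds with $\eta=0$ and $\bar\kappa=\rho(A^{-1}K)\le\lambda_{\max}(K)/\lambda_{\min}(A)$. Thus Theorem~\ref{th2} contains~\cite[Theorem~3]{MSA}. For given $A$ and $B$, the condition $\alpha/\beta\le\tau^2/4$ is necessary and sufficient for the spectrum to be real for all $C$ and $D$.
\end{remark}

The preconditioned matrix is in general not normal, so its eigenvalues alone do not control GMRES. We use the standard combination of a Cauchy integral~\cite{TE} with Chebyshev polynomials on an ellipse~\cite{Saad}. The main step is a resolvent bound that does not depend on the dimension. Define
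\[
\Hb=\diag(M,\beta I,D),\qquad
\chi=\left(\frac{\max\{\|\alpha B^TB+K\|_2,\ \beta\}}{\lambda_{\min}(\Hb)}\right)^{1/2}\ge1,
\]
and
\[
q_*(s_1,s_2)=\left(\frac{\sqrt{s_2+s_1}+\sqrt{s_1}}{\sqrt{s_2+1}+1}\right)^2 .
\]
Note that $q_*(s_1,s_2)<1$ when $s_1<1$.

\begin{theorem}\label{th3}
Let $A\succeq0$ and let $(\alpha,\beta)$ be admissible. Let $r_1\le s_1<1$, $s_2\ge\max\{r_2,s_1\}$ and $q>q_*(s_1,s_2)$. There is a constant $c_0$, depending only on $s_1$, $s_2$ and $q$, such that the iterates of unrestarted GMRES with right preconditioner $\Q$ satisfy
\begin{equation}\label{gmres}
\|\mathbf{d}-\At\mathbf{u}_k\|_2\le c_0\,\chi\,q^k\,\|\mathbf{d}-\At\mathbf{u}_0\|_2,\qquad k\ge0 .
\end{equation}
If GMRES is run in the inner product defined by $\Hb^{-1}$, the same bound holds in the corresponding norm without the factor $\chi$.
\end{theorem}

\begin{proof}
Choose $s\in(s_1,1)$ with $q_*(s,s_2)\le q$, and let $\Gamma$ be the ellipse $|\lambda|+|\lambda+s_2|=s_2+2s$. It encloses $\mathcal{S}=[-s_2,0]\cup\{|\lambda|\le s_1\}$ and leaves $1$ outside. Let $\delta>0$ be the distance from $\Gamma$ to $\mathcal{S}\cup\{1\}$. By Theorem~\ref{th2}, $\Lambda(\G)\subset\mathcal{S}$, so all zeros of $\det P$ lie in $\mathcal{S}\cup\{1\}$. In particular $P(-s_2)\succeq0$, because $P(t)\succ0$ as $t\to-\infty$. From
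\[
0\preceq P(-s_2)+s_2P(1)=(1+s_2)(s_2M+P_0)
\]
and~\eqref{P0}, we obtain
\begin{equation}\label{scaled}
-s_2I\preceq\hat P_0\preceq I,\qquad K=\alpha B^TB-P_0\preceq(1+s_2)M .
\end{equation}

\medskip\noindent\textbf{Step 1: a bound for $F(\lambda)^{-1}$ on $\Gamma$.}
Put $\epsilon_0=1-s_1^2/(s_1+\delta/4)^2$ and $c_1=1+2(1+s_2)/\delta^2$. Let $\lambda\in\Gamma$. If $|\im\lambda|\ge\epsilon_0\delta/(8c_1)$, then~\eqref{Fim} gives
\begin{equation}\label{Flow}
\sigma_{\min}(F(\lambda))\ge\epsilon_0^2\delta/(8c_1).
\end{equation}
Otherwise, let $t$ be the real part of $\lambda$, so that $|\lambda-t|\le\delta/2$. The interval $[t-\delta/4,t+\delta/4]$ has distance at least $\delta/4$ from $\mathcal{S}\cup\{1\}$. On it, no $f_j$ vanishes, and by~\eqref{slope} each $f_j$ has slope at least $\epsilon_0$. Hence $|f_j(t)|\ge\epsilon_0\delta/4$ for all $j$. Since $|\lambda t|\ge\delta^2/2$, relations~\eqref{Fdiff} and~\eqref{scaled} give
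\[
\|F(\lambda)-F(t)\|_2\le c_1|\im\lambda|\le\epsilon_0\delta/8 .
\]
Thus $\sigma_{\min}(F(\lambda))\ge\epsilon_0\delta/8$, and~\eqref{Flow} holds in this case too.

\medskip\noindent\textbf{Step 2: the resolvent.}
Let $\hat B=\beta^{-1/2}BM^{-1/2}$ and $\hat C=D^{-1/2}CM^{-1/2}$. Then $\|\hat B\|_2\le1$ because $A\succeq0$, and $\|\hat C\|_2^2\le1+s_2$ by~\eqref{scaled}. By~\eqref{pencil}, the matrix
\[
X(\lambda)=\Hb^{-1/2}(\lambda\Q-\Lb)\Hb^{-1/2}
\]
has the trailing block $\diag((1-\lambda)I,-\lambda I)$, bordered by $\lambda\hat B^T$, $\hat C^T$, $\lambda\hat B$ and $\lambda\hat C$. The corresponding Schur complement is $\lambda F(\lambda)/(\lambda-1)$. The block inversion formula and~\eqref{Flow} show that $\|X(\lambda)^{-1}\|_2\le c_2$ on $\Gamma$, where $c_2$ depends only on $s_1$, $s_2$ and $s$.

The matrix $Y=\Lb\Q^{-1}=I-\At\Q^{-1}$ is similar to $\G$, and
\[
(\lambda I-Y)^{-1}=\lambda^{-1}\bigl(I+\Lb\Hb^{-1/2}X(\lambda)^{-1}\Hb^{-1/2}\bigr).
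\]
Since $0\preceq\alpha B^TB\preceq M$, we have $\alpha^2B^TBM^{-1}B^TB\preceq\alpha B^TB$. Therefore
\[
\Lb\Hb^{-1}\Lb^T\preceq\diag(\alpha B^TB+K,\ \beta I,\ 0)\preceq(2+s_2)\Hb .
\]
On $\Gamma$, the resolvent of $Y$ is thus bounded by $(1+c_2)\chi/\delta$ in the Euclidean norm, and by $(1+c_2\sqrt{2+s_2})/\delta$ in the $\Hb^{-1}$-norm.

\medskip\noindent\textbf{Step 3: the residual polynomial.}
Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
\[
\Pi_k(\lambda)=\frac{T_k(1+2\lambda/s_2)}{T_k(1+2/s_2)},\qquad R(t)=\frac{(\sqrt{s_2+t}+\sqrt t\,)^2}{s_2}.
\]
As $1+2t/s_2=(R(t)+R(t)^{-1})/2$, the numerator of $\Pi_k$ has modulus at most $R(s)^k$ on $\Gamma$, and the denominator is at least $R(1)^k/2$. Hence $|\Pi_k|\le2q^k$ on $\Gamma$. Because $\Pi_k(1)=1$, the relative GMRES residual is at most the norm of
\[
\Pi_k(Y)=\frac1{2\pi i}\int_\Gamma\Pi_k(\lambda)(\lambda I-Y)^{-1}\,d\lambda .
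\]
The bounds of Step~2 complete the proof.
\end{proof}

\section{Selection of the preconditioner parameters}\label{sec4}

We next determine how much can be gained by tuning $\alpha$ and $\beta$ in~\eqref{iter}. The answer is governed by
\begin{equation}\label{kappa}
\kappa=\max_{0\ne x\in\N(B)}\frac{x^TKx}{x^TAx}.
\end{equation}

\begin{theorem}\label{th4}
Let $A$ be positive definite on $\N(B)$.
\begin{enumerate}
\item[(i)] Every admissible pair satisfies $\rho(\G)\ge\kappa$, and $\rho(\G)\to\kappa$ as $\beta\to0$ for each fixed $\alpha\ge0$. In particular, some admissible pair gives convergence if and only if $\kappa<1$.
\item[(ii)] If $\kappa<1$, an admissible pair gives convergence if and only if
\[
2\alpha+\frac1{2\beta}>\gamma_*:=\max_{\|Bx\|_2=1}x^T(K-A)x .
\]
\item[(iii)] If $A\succeq0$, the iteration converges for all $\alpha,\beta>0$ if and only if $\kappa<1$ and $A\succeq K$.
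\end{enumerate}
\end{theorem}

\begin{proof}
(i) A maximizer $x$ in~\eqref{kappa} satisfies $x^TP(-\kappa)x=0$, whereas $P(-r)\succ0$ for large $r$. Hence $\det P$ has a zero in $(-\infty,-\kappa]$, and $\rho(\G)\ge\kappa$ by~\eqref{char}.

Fix $r>\kappa$ and $0<s<\min\{r,1\}$. Then $rA-K$ is positive definite on $\N(B)$. For all small $\beta$, the pair $(\alpha,\beta)$ is admissible, $r_0<s$, and $P(-r)\succ0$ by Finsler's lemma. Moreover $P(s)$ is then positive definite on the range of $B^T$. Theorem~\ref{th1}(ii) gives $\rho(\G)<r$.

(ii) By Finsler's lemma, $A-K+tB^TB\succ0$ for some $t$, so $\gamma_*$ is finite and attained. The strict inequality~\eqref{cond} holds on $\N(B)$ because $\kappa<1$. It holds on the remaining vectors exactly when $\gamma>\gamma_*$.

(iii) All pairs are admissible, and $\gamma$ takes every positive value. By (i) and (ii), all pairs give convergence if and only if $\kappa<1$ and $\gamma_*\le0$. When $\kappa<1$, the last condition is equivalent to $A\succeq K$.
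\end{proof}

For use with GMRES, the following estimates were proposed in~\cite{MSA}:
\begin{equation}\label{est}
\alpha_{\rm est}=\frac{\tr(C^T\hat D^{-1}C)}{m},\qquad
\beta_{\rm est}=\frac{\theta\,\tr(BD_A^{-1}B^T)}{(1-\theta)\bigl(m+\alpha_{\rm est}\tr(BD_A^{-1}B^T)\bigr)} .
\end{equation}
Here $\hat D$ and $D_A$ are the diagonal parts of $D$ and $A$, and $0<\theta<1$. These formulas were derived heuristically. Theorem~\ref{th6} gives a convergence guarantee for them.

\section{The off-state and on-state problems}\label{sec5}

We consider the twisted cell of~\cite{RG}, with piecewise linear elements and nodal quadrature. Let $l\ge2$ and $h=1/(l+1)$. The nodal values $\nn_j=(u_j,v_j,w_j)$ and $U_j$ satisfy
\[
\nn_0=(1,0,0),\qquad\nn_{l+1}=(0,1,0),\qquad U_0=0,\qquad U_{l+1}=1 .
\]
Write $\Delta y_j=y_{j+1}-y_j$, and put
\[
e_j=\frac{\Delta U_j}{h},\qquad
\varepsilon_j=\hat\beta+\frac{w_j^2+w_{j+1}^2}{2},\qquad
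g_j=\frac{\hat\alpha^2h}{2}\,(e_{j-1}^2+e_j^2).
\]
The discrete energy is
\[
\mathcal{F}_h(\nn,U)=\frac1{2h}\sum_{j=0}^{l}|\Delta\nn_j|^2-\frac{\hat\alpha^2h}{2}\sum_{j=0}^{l}\varepsilon_je_j^2,
\]
and the Lagrangian is $\mathcal{F}_h+\frac12\sum_{j=1}^l\omega_j(|\nn_j|^2-1)$. A \emph{state} is a triple $(\nn,U,\omega)$ with $|\nn_j|=1$ for all $j$. An \emph{equilibrium} is a stationary point of the Lagrangian.

At any state, the Hessian of the Lagrangian has the form~\eqref{org}, with $n=3l$ and $m=p=l$. With $S=h^{-1}\tridiag(-1,2,-1)$ and $E=\diag(g_j)$,
\[
A=\diag(A_w+E,\ A_w+E,\ A_w),\qquad A_w=S+\diag(\omega_j)-E .
\]
Write $x=(x^u;x^v;\xi)$ and $\zeta=x^u+ix^v$, and extend all increments by zero at $j=0$ and $j=l+1$. Then $(Bx)_j=u_jx_j^u+v_jx_j^v+w_j\xi_j$, so $BB^T=I$, and
\begin{equation}\label{CD}
z^TCx=-\hat\alpha^2\sum_{j=0}^le_j\,\Delta z_j\,(w_j\xi_j+w_{j+1}\xi_{j+1}),\qquad
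z^TDz=\frac{\hat\alpha^2}{h}\sum_{j=0}^l\varepsilon_j(\Delta z_j)^2 .
\end{equation}
The results below concern these matrices. The Newton iterates at which the test matrices of~\cite{MSA} were assembled are not specified there, and we make no claim about those particular matrices.

\begin{lemma}\label{l2}
At every state,
\begin{equation}\label{Kbound}
x^TKx\le\frac4{1+\hat\beta}\sum_{j=1}^lg_j\xi_j^2 .
\end{equation}
At every state with $A\succeq0$, inequality~\eqref{coupling} holds with $\bar\kappa=4/\hat\beta$ and $\eta=(4/\hat\beta)\max_jg_j$.
\end{lemma}

\begin{proof}
We have $x^TKx=\max_z(2z^TCx-z^TDz)$. Maximizing over each $\Delta z_j$ separately gives
\begin{equation}\label{Kcell}
x^TKx\le\hat\alpha^2h\sum_{j=0}^l\frac{e_j^2}{\varepsilon_j}\,(w_j\xi_j+w_{j+1}\xi_{j+1})^2 .
\end{equation}
The last square is at most $2(\varepsilon_j-\hat\beta)(\xi_j^2+\xi_{j+1}^2)$, and $(\varepsilon_j-\hat\beta)/\varepsilon_j\le1/(1+\hat\beta)$. This proves~\eqref{Kbound}.

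The same square is also at most $2(w_j^2\xi_j^2+w_{j+1}^2\xi_{j+1}^2)$. Since $\varepsilon_j\ge\hat\beta$, \eqref{Kcell} gives $x^TKx\le(4/\hat\beta)\sum_jg_jw_j^2\xi_j^2$. If $A\succeq0$, then $A_w\succeq0$, and
\begin{equation}\label{Alow}
x^TAx\ge\sum_{j=1}^lg_j|\zeta_j|^2+\xi^TA_w\xi,\qquad |w_j\xi_j|\le|\zeta_j|+|(Bx)_j| .
\end{equation}
The second assertion follows from the triangle inequality with weights $g_j$.
\end{proof}

Let $\varphi=\pi h/2$. The least eigenvalue of $S$ is $4h^{-1}\sin^2\varphi$, with the positive eigenvector $\psi_j=\sin(2j\varphi)$. The \emph{off state} is the equilibrium
\[
\nn_j=(\cos j\varphi,\ \sin j\varphi,\ 0),\qquad U_j=jh,\qquad\omega_j=-(2-2\cos\varphi)/h .
\]
At the off state $C=0$ and
\begin{equation}\label{off}
\lambda_{\min}(A)=h(\alpha_h^2-\hat\alpha^2),\qquad
\alpha_h=h^{-1}\sqrt{2\cos\varphi-2\cos2\varphi}.
\end{equation}
The discrete threshold $\alpha_h$ tends to $\alpha_c$ as $h\to0$. An \emph{on state} is an equilibrium with $w_j>0$ for $1\le j\le l$.

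\begin{remark}\rm
Take $\hat\alpha=\alpha_c/2$ and $\hat\beta=1/2$, as in~\cite[Example~1]{MSA}. Consider any state with a linear potential and with $\omega_j\ge-\pi^2h/4$ for all $j$. This allows an arbitrary unit director, together with zero or off-state multipliers. By~\eqref{Kbound} and $\sin^2\varphi\ge\varphi^2-\varphi^4/3$,
\[
\lambda_{\min}(A-K)\ge\lambda_{\min}(S)-\frac{\pi^2h}4-\frac{11}3\hat\alpha^2h\ge\pi^2h\Bigl(\frac1{16}-\frac{\pi^2h^2}{12}\Bigr)>0\qquad(l\ge3).
\]
For these states, the unconditional convergence inferred in~\cite{MSA} therefore holds on every mesh with $l\ge3$.
\end{remark}

The on state behaves differently. Put $\|y\|_h^2=h\sum_{j=1}^l|y_j|^2$.

\begin{lemma}\label{l3}
\begin{enumerate}
\item[(i)] At an on state, $A\succeq0$, and $\N(A)$ is spanned by $(0;0;w)$. All pairs $\alpha\ge0$, $\beta>0$ are admissible, and $A\not\succeq K$.
\item[(ii)] An on state exists if and only if $\hat\alpha>\alpha_h$. It is unique, and it tends to the off state as $\hat\alpha\downarrow\alpha_h$.
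\item[(iii)] The sequence $w_0,\dots,w_{l+1}$ of an on state is concave. For fixed $\hat\alpha>\alpha_c$ and $h\to0$, the ratios $g_j/h$ stay between positive constants, $\max_j|\omega_j|=O(1)$, and $\|w\|_h$ is bounded away from zero.
\end{enumerate}
\end{lemma}

\begin{proof}
At an equilibrium, $\varepsilon_je_j$ does not depend on $j$, and $h\sum_je_j=1$. With $\bar w=\max_j|w_j|$, this gives
\begin{equation}\label{ebound}
(1+\bar w^2/\hat\beta)^{-1}\le e_j\le1+\bar w^2/\hat\beta ,
\end{equation}
so $E\succ0$. The director equations give $A_ww=0$. Taking their scalar product with $\nn_j$ gives
\begin{equation}\label{omega}
\omega_j=g_jw_j^2-\frac1{2h}\bigl(|\Delta\nn_{j-1}|^2+|\Delta\nn_j|^2\bigr).
\end{equation}
In particular, $U$ and $\omega$ are continuous functions of $\nn$ and $\hat\alpha$.

(i) Put $f_j=\xi_j/w_j$. Since $A_ww=0$, summation by parts yields the classical ground state identity
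\begin{equation}\label{ground}
\xi^TA_w\xi=\frac1h\sum_{j=1}^{l-1}w_jw_{j+1}(\Delta f_j)^2 .
\end{equation}
Thus $A\succeq0$, and its null space is spanned by $x_0=(0;0;w)$. As $(Bx_0)_j=w_j^2>0$, condition~\eqref{adm} holds for every $\beta$. Suppose that $Cx_0=0$. By~\eqref{CD}, $e_j(\varepsilon_j-\hat\beta)$ is then constant, and hence so are $e_j$ and $\varepsilon_j$. But $\varepsilon_0=\varepsilon_1$ forces $w_2=0$, a contradiction. Therefore $x_0^T(A-K)x_0<0$.

(ii) The Lagrangian is quadratic in $\nn$, and concave in $U$. At an equilibrium $(\nn,U)$ we therefore have
\begin{equation}\label{saddle}
\mathcal{F}_h(\nn',U)-\mathcal{F}_h(\nn,U)=\tfrac12(\nn'-\nn)^TA(\nn'-\nn),\qquad
\mathcal{F}_h(\nn,U')\le\mathcal{F}_h(\nn,U)
\end{equation}
for all unit directors $\nn'$ and all potentials $U'$. Suppose that $(\nn,U)$ and $(\nn',U')$ are equilibria for the same $\hat\alpha$, both with a positive semidefinite leading block. Then
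\[
\mathcal{F}_h(\nn,U)\le\mathcal{F}_h(\nn',U)\le\mathcal{F}_h(\nn',U')\le\mathcal{F}_h(\nn,U')\le\mathcal{F}_h(\nn,U).
\]
Hence $(\nn'-\nn)^TA(\nn'-\nn)=0$. By~\eqref{Alow} we get $u'=u$ and $v'=v$, and so $|w_j'|=|w_j|$. Together with (i) and~\eqref{off}, this shows that the on state is unique and cannot exist for $\hat\alpha\le\alpha_h$. It also shows that every limit point of on states as $\hat\alpha\downarrow\alpha_h$ is the off state, and convergence follows by compactness.

Let $\hat\alpha>\alpha_h$. Minimize the smooth function $\max_U\mathcal{F}_h(\nn,U)$ over the unit directors. Replacing $w_j$ by $|w_j|$ does not increase it, so there is a minimizing equilibrium with $w\ge0$. Because $A_ww=0$, either all $w_j$ with $1\le j\le l$ are positive, or $w=0$. In the second case $C=0$, and the second-order necessary condition in the directions $(0;0;\xi)$ gives $A_w\succeq0$. The same triple is then an equilibrium with $A\succeq0$ for the smaller voltage $\alpha_h$, so it is the off state. This contradicts~\eqref{off}.

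(iii) By~\eqref{omega}, $(Sw)_j=(g_j-\omega_j)w_j\ge0$, so $w$ is concave. The bounds on $g_j/h$ follow from~\eqref{ebound}. Taking the off-state director as $\nn'$ in~\eqref{saddle} gives
\[
h^{-1}\sum_j|\Delta\nn_j|^2\le\pi^2/4+\sum_jg_j=O(1).
\]
By~\eqref{omega}, $\max_j|\omega_j|=O(1)$.

Concavity gives $\|w\|_h\ge h\sum_jw_j\ge\bar w/2$. It remains to exclude that $\bar w\to0$ along a sequence $h\to0$, so suppose that this happens. The SPD matrix $A_w+E$ has nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. The equations for $u$ and $v$ then give $u,v\ge0$. The polar angle of $(u_j,v_j)$ thus stays in $[0,\pi/2]$, and it increases by at least $\varphi$ on some cell. Since $u$ and $v$ satisfy the same three-term recurrence, $J=u_jv_{j+1}-v_ju_{j+1}$ does not depend on $j$. Consequently, for every $j$,
\[
|\Delta\nn_j|\ge u_j\Delta v_j-v_j\Delta u_j=J\ge(1-\bar w^2)\sin\varphi .
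\]
From~\eqref{ebound} and~\eqref{omega} we obtain
\[
\liminf\ \min_j\,(g_j-\omega_j)/h\ge\hat\alpha^2+\pi^2/4>\pi^2 .
\]
On the other hand, $\sum_j(g_j-\omega_j)w_j\psi_j=\psi^TSw=\lambda_{\min}(S)\,\psi^Tw$. Hence $\min_j(g_j-\omega_j)\le\lambda_{\min}(S)\le\pi^2h$, a contradiction.
\end{proof}

\begin{theorem}\label{th5}
Let $l\ge2$ and $\hat\beta>0$. At every on state, $\kappa\le4/\hat\beta$, and the iteration~\eqref{iter} fails to converge for some $\alpha,\beta>0$. Moreover, along the on states,
\begin{equation}\label{kappalow}
\liminf_{\hat\alpha\downarrow\alpha_h}\kappa>\frac{\cos^2(\pi h)}{\hat\beta}.
\end{equation}
Suppose that $\hat\beta\le\cos^2(\pi h)$, which holds if $\hat\beta=1/2$ and $l\ge3$. Then there is $\delta>0$, depending on $l$ and $\hat\beta$, such that the on states with $\alpha_h<\hat\alpha<\alpha_h+\delta$ satisfy $\rho(\G)>1$ for all $\alpha\ge0$ and $\beta>0$.
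\end{theorem}

\begin{proof}
The first two assertions follow from Lemma~\ref{l2}, Lemma~\ref{l3}(i) and Theorem~\ref{th4}(iii). The last one follows from~\eqref{kappalow} and Theorem~\ref{th4}(i). We prove~\eqref{kappalow} with a test vector in $\N(B)$.

Write $c=\cos\varphi$ and $s=\sin\varphi$. For $0\le j\le l$,
\[
d_j:=\psi_j^2+\psi_{j+1}^2-1=-\cos2\varphi\,\cos\bigl((4j+2)\varphi\bigr),\qquad
\Delta(\psi^2)_j=\sin2\varphi\,\sin\bigl((4j+2)\varphi\bigr).
\]
Since $l\ge2$, summing over $0\le j\le l$ gives
\begin{equation}\label{sums}
\sum d_j=0,\qquad\sum d_j^2=\frac{\cos^22\varphi}{2h},\qquad\sum\bigl(\Delta(\psi^2)_j\bigr)^2=\frac{\sin^22\varphi}{2h}.
\end{equation}
Define $y$ by $y_0=0$ and $\Delta y_j=(s/c)\,d_j$, so that $y_{l+1}=0$. At the on state, put $t=\|w\|_2/\|\psi\|_2$ and define $x$ by
\[
\xi_j=\frac{w_j}{t^2},\qquad
\zeta_j=(u_j+iv_j)\Bigl(-\frac{w_j^2}{t^2(1-w_j^2)}+iy_j\Bigr).
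\]
This is well defined for $\hat\alpha$ near $\alpha_h$, and $Bx=0$.

Let $\hat\alpha\downarrow\alpha_h$. By Lemma~\ref{l3}(ii), $A_w\to S-\lambda_{\min}(S)I$. Since $w$ is a positive null vector of $A_w$, it follows that $w/t\to\psi$. Hence $w_j\xi_j\to\psi_j^2$ and $\zeta_j\to e^{ij\varphi}\phi_j$, where $\phi_j=-\psi_j^2+iy_j$. Also $h(A_w+E)\to\tridiag(-1,2c,-1)$ and $A_w\xi=0$. Therefore
\begin{align*}
h\,x^TAx\ \to\ &c\sum|\Delta\phi_j|^2+2s\sum\im(\bar\phi_j\phi_{j+1})\\
&=c\sum\bigl(\Delta(\psi^2)_j\bigr)^2+c\sum(\Delta y_j)^2-2s\sum d_j\,\Delta y_j\\
&=\frac1{2h}\Bigl(c\sin^22\varphi-\frac{s^2}{c}\cos^22\varphi\Bigr)=\frac{s^2(4c^2-1)}{2hc}.
\end{align*}
The second line uses summation by parts, and the third uses~\eqref{sums}. Next, by~\eqref{CD} and $\sum d_j=0$,
\[
x^TKx\ \to\ \alpha_h^2\max_z\sum\Bigl(-2d_j\,\Delta z_j-\frac{\hat\beta}{h}(\Delta z_j)^2\Bigr)
=\frac{\alpha_h^2h}{\hat\beta}\sum d_j^2=\frac{\alpha_h^2\cos^22\varphi}{2\hat\beta}.
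\]
As $\alpha_h^2h^2=2(1-c)(1+2c)$, we conclude that
\[
\frac{x^TKx}{x^TAx}\ \to\ \frac{\cos^2(\pi h)}{\hat\beta}\cdot\frac{2c}{(1+c)(2c-1)} .
\]
The last factor exceeds one because $1/2<c<1$. This completes the proof.
\end{proof}

On fine meshes, the bound $4/\hat\beta$ is thus optimal up to a factor of about four. It does not involve the voltage or the mesh, and this leads to uniform convergence of GMRES.

\begin{theorem}\label{th6}
Fix $\hat\beta>0$, $\theta\in(0,1)$ and a positive $\hat\alpha\ne\alpha_c$. Form~\eqref{org} at the off state if $\hat\alpha<\alpha_c$ and at the on state if $\hat\alpha>\alpha_c$, and use the parameters~\eqref{est}.
\begin{enumerate}
\item[(i)] As $h\to0$, the nonreal eigenvalues of $\Q^{-1}\At$ lie within $O(h)$ of $1$, and the real ones lie in
\[
\left[\frac{1-\theta}{1+\theta}-o(1),\ \ 1+\frac4{\hat\beta}+o(1)\right].
\]
\item[(ii)] There is $q<1$, depending only on $\hat\beta$ and $\theta$, and there are $c_3,h_0>0$, depending also on $\hat\alpha$, such that unrestarted GMRES with right preconditioner $\Q$ satisfies
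\[
\|\mathbf{d}-\At\mathbf{u}_k\|_2\le c_3\,q^k\,\|\mathbf{d}-\At\mathbf{u}_0\|_2
\]
for all $h\le h_0$, all $k$, and all $\mathbf{d}$ and $\mathbf{u}_0$. For GMRES in the $\Hb^{-1}$-norm, $c_3$ does not depend on $\hat\alpha$. For $\hat\beta=0.5$ and $\theta=0.001$, the values used in~\cite{MSA}, one may take $q=0.52$.
\end{enumerate}
\end{theorem}

\begin{proof}
For small $h$ we have $A\succeq0$, and all pairs are admissible, by~\eqref{off} and Lemma~\ref{l3}. In both states $g_j=O(h)$ and $\omega_j=O(1)$. Hence the diagonal entries of $A$ are $2/h+O(1)$, and $\|A\|_2\le4/h+O(1)$. By~\eqref{Kbound}, $\|K\|_2=O(h)$.

(i) It follows from~\eqref{CD} that $D\preceq2\hat D$. Since $K$ has rank at most $m$,
\[
0\le\alpha_{\rm est}\le\frac{2\tr(K)}{m}\le2\|K\|_2=O(h).
\]
The rows of $B$ are unit vectors, so $\tr(BD_A^{-1}B^T)/m=h/2+O(h^2)$. Thus
\[
\beta_{\rm est}=\frac{\theta h}{2(1-\theta)}\bigl(1+O(h)\bigr).
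\]
As $\tau\ge0$, we get $r_0\le\sqrt{\alpha\beta}=O(h)$. In~\eqref{rplus} we have $\sigma_{\min}(B)=1$, $\beta\|K\|_2=O(h^2)$ and $\beta\|A\|_2\le2\theta/(1-\theta)+O(h)$. Together with Lemma~\ref{l2}, this yields
\begin{equation}\label{limits}
\limsup_{h\to0}r_1\le\frac{2\theta}{1+\theta},\qquad r_2=\frac4{\hat\beta}+O(h).
\end{equation}
Part~(i) follows from Theorem~\ref{th2}.

(ii) Fix $s_1\in(2\theta/(1+\theta),1)$, $s_2>\max\{4/\hat\beta,s_1\}$ and $q\in(q_*(s_1,s_2),1)$. These choices do not depend on $\hat\alpha$, and by~\eqref{limits} Theorem~\ref{th3} applies for small $h$. For $\hat\beta=0.5$ and $\theta=0.001$, take $s_1=0.002$ and $s_2=8.01$, which give $q_*<0.517$.

It remains to show that $\chi=O(1)$. The numerator of $\chi^2$ is $O(h)$. The number $\beta$ has exact order $h$, and $\lambda_{\min}(D)\ge\hat\alpha^2\hat\beta\lambda_{\min}(S)\ge4\hat\alpha^2\hat\beta h$. So we only need a positive lower bound for $\lambda_{\min}(M)/h$. At the off state it is given by~\eqref{off}.

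At the on state, let $x^TMx=1$. Then $\|Bx\|_2^2\le\beta$, and~\eqref{Alow} and Lemma~\ref{l3}(iii) give
\[
\xi^TA_w\xi\le1,\qquad\|\zeta\|_h=O(1),\qquad\|w\xi\|_h=O(1),
\]
where products of vectors are taken entrywise. Choose $j_0$ with $w_{j_0}=\bar w$, and let $f_j=\xi_j/w_j$. By concavity, $w_i\ge w_j$ for all $i$ between $j$ and $j_0$. Hence, by~\eqref{ground} and the Cauchy--Schwarz inequality,
\[
|\xi_j-f_{j_0}w_j|=w_j|f_j-f_{j_0}|\le\sum_{i=1}^{l-1}\sqrt{w_iw_{i+1}}\,|\Delta f_i|\le\sqrt{lh\,\xi^TA_w\xi}\le1 .
\]
It follows that $\|\xi\|_h\le1+|f_{j_0}|\,\|w\|_h$ and
\[
|f_{j_0}|\,\|w\|_h^2\le|f_{j_0}|\,\|w^2\|_h\le\|w\xi\|_h+\|w\|_h .
\]
Therefore $\|\xi\|_h\le2+\|w\xi\|_h/\|w\|_h$, which is $O(1)$ by Lemma~\ref{l3}(iii). Thus $h\|x\|_2^2=O(1)$ whenever $x^TMx=1$, and this is the required bound.
\end{proof}

\section{Conclusion}\label{sec6}

When $A+\beta^{-1}B^TB\succ0$, convergence of the BPT iteration is decided by the definiteness of one explicit matrix, and the infimum of its spectral radius is the constrained Rayleigh quotient $\kappa$. For $A\succeq0$, we also obtained eigenvalue and GMRES bounds for all admissible parameters. In the twisted cell, the stationary iteration can diverge for every choice of parameters. Preconditioned GMRES, however, converges at the noncritical off and on states, on sufficiently fine meshes, with a factor independent of the mesh and the voltage.

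Our GMRES bounds hold for every right-hand side, and they do not predict the very small iteration counts reported in~\cite{MSA} for one particular right-hand side. We have not treated inexact inner solves, and the best constant in the inequality $\kappa\le4/\hat\beta$ remains undetermined.

\end{document}
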